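# Learning Graphs from Misdiagnosed Epidemic Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to recover a contact graph from the final states of many epidemic cascades, when each node's state is read through an imperfect test. With perfect tests, Hoffmann and Caramanis recover any bounded-degree graph on $N$ nodes from $O(N\log N)$ cascades, and their proof needs only the cascades that infect two nodes. Under a constant false positive rate, cascades of bounded size require order $N^2$ samples. We ask whether the rare large cascades can do better, and we determine by how much.

For connected undirected graphs of bounded degree, with minimum weight $p$, false positive rate $\eta$ and false negative rate $\xi$, the optimal sample complexity is $N^\gamma$ up to logarithmic factors. Here $\gamma$ is the root in $(1,2)$ of
$$p^\gamma\left[(1-\xi)^\gamma\eta^{1-\gamma}+\xi^\gamma(1-\eta)^{1-\gamma}\right]=1,$$
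and $\gamma=2$ if there is none. If $\eta\le N^{-\beta}$ for some $\beta>0$, then $O(N\log N)$ cascades and polynomial time suffice, as with perfect tests. For constant $\eta$, every exponent below $2$ requires $N^{\Omega(\log N)}$ statistical queries. On an interval of exponents, our algorithm matches this bound including the leading constant.

## 1 Introduction

The cascades that spread over a network carry information about its edges. Netrapalli and Sanghavi [12] and Abrahao et al. [1] bounded the number of cascades needed to recover the edges from exact infection times. Amin, Heidari and Kearns [2] dispensed with the times, and learned trees from seed sets and final infected sets.

Hoffmann and Caramanis [9] dispensed with the seeds too. In their *extreme-noise setting*, a cascade starts at a hidden uniform source, and only its final infected set is revealed. They learn any bounded-degree graph from $O(N\log N)$ cascades, because a cascade infecting exactly two nodes certifies an edge. They point out that one false positive can mislead their algorithms, and leave errors in the infection status open. Separately, they note that their method for learning the weights of such graphs discards all cascades of size three or more.

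Later work on noisy observations includes the message-passing method of Wilinski and Lokhov [13]. The closest observation model is that of Goel et al. [7], who allow both types of error in the final state. They estimate transmission probabilities experimentally, on a known graph with known seeds. We know of no earlier sample complexity bound for the setting of [9] with imperfect tests.

Our question connects the two remarks of [9]: *when tests are imperfect, is it still the small cascades that reveal the graph?* We find a phase transition. For sufficiently poor tests, cascades of size two are essentially optimal. For better tests, cascades of logarithmic size save a polynomial factor, although they may form a polynomially small fraction of the data.

### 1.1 Model

**Propagation model.** The graph $G=(V,E)$ is connected and undirected, with $N$ nodes and maximum degree at most $d$, where $d\ge2$. Each edge has a weight $p_{uv}=p_{vu}\in[p_{\min},p_{\max}]\subset(0,1)$, and non-edges have weight $0$. We write $p=p_{\min}$ and $q=1-p_{\max}$. The neighborhood of $u$ is $\mathcal N_u$.

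A cascade starts at a uniform node. Each newly infected node $u$ has one chance to infect each susceptible neighbor $v$, and succeeds with probability $p_{uv}$. Equivalently, each edge is *open* independently with probability equal to its weight, and the final infected set $S$ is the open cluster of the source. Hence
$$\mathbb P(S=D)=\frac{|D|}{N}\,\mathbb P(D\text{ is an open cluster}).\tag{1}$$

**Observation model.** A sample is a vector $Y\in\{0,1\}^V$ whose coordinates are independent given $S$. A node is positive ($Y_v=1$) with probability $1-\xi$ if $v\in S$, and with probability $\eta$ otherwise. We assume $\eta+\xi<1$.

**Learning task.** Given $M$ independent samples and the parameters $d,p_{\min},p_{\max},\eta,\xi$, we must output $E$ exactly. Unless stated otherwise, these parameters are fixed, $\eta>0$, and $N$ is large. Constants $c,C>0$ may depend on the parameters.

Let $\mathbb P_0$ be the law of $Y$ when nobody is infected. The likelihood ratio of one test is $L(1)=(1-\xi)/\eta$, $L(0)=\xi/(1-\eta)$. Define
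$$\psi(t)=\log\left(p^t\,\mathbb E_0L^t\right),\qquad \gamma=\max\{t\in[1,2]:\psi(t)\le0\}.$$
The function $\psi$ is convex and $\psi(1)=\log p<0$. So $\gamma>1$, and $\gamma<2$ exactly when $\psi(2)>0$.

For example, $p=1/2$ and $\eta=\xi=0.01$ give $\gamma\approx1.18$. When $\xi=0$, the transition is at $\eta=p^2$, and below it $\gamma=\log(1/\eta)/\log(p/\eta)$.

### 1.2 Where is the difficulty?

A typical cascade may infect $O(1)$ nodes, while about $\eta N$ nodes test positive. A cascade of size $\log N$ is also far below the fluctuations in the number of positives, so we cannot find the large cascades by counting.

Large cascades are also weaker certificates. An edge between two leaves with a common parent does not change which sets of three or more nodes are connected. Such edges must be detected from probabilities.

Finally, we assume no correlation decay. Very large outbreaks may cross a neighborhood far more often than the cascades that reveal its edges. With false negatives, no local check removes these outbreaks, and they could dominate the variance.

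### 1.3 Contributions

- We show that the optimal sample complexity is $N^\gamma$ up to logarithmic factors (Theorems 1 and 2). The exponent depends on neither $d$ nor $p_{\max}$.
- We show that $N^{1-\beta}$ false positives per cascade, together with any fixed false negative rate, cost only a constant factor in samples. The algorithm then runs in polynomial time (Theorem 3).
- We prove a quasi-polynomial statistical query lower bound for every sample exponent below $2$. It is sharp near $2$, and over the whole range $[\gamma,2)$ when $\xi=0$ (Theorem 4).

Several ingredients have precedents. Inverting the noise on a few coordinates while filtering on others is used in noisy population recovery [11, 5]. The Hellinger calculation follows the pattern of sparse mixture detection [4]. Querying logarithmically many coordinates at once, and bounding statistical queries by average correlations, come from the work of Feldman et al. [6] on planted bicliques. The first step of our algorithm is related to noiseless reconstruction from connected $k$-sets [3, 10]. The main new ingredient is Lemma 3, a percolation estimate that controls the variance on every connected bounded-degree graph.

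## 2 Small cascades and the cycle

We first see what cascades of size two achieve. We then use the cycle to bound what any method can achieve.

### 2.1 A quadratic algorithm

Let $\varphi(y)=(y-\eta)/(1-\eta-\xi)$. For $A\subseteq U\subseteq V$, put
$$I_{U,A}=\prod_{v\in A}\varphi(Y_v)\prod_{v\in U\setminus A}(1-\varphi(Y_v)).$$
Then $\mathbb E[I_{U,A}\mid S]=\mathbf 1\{S\cap U=A\}$ and $|I_{U,A}|\le(1-\eta-\xi)^{-|U|}$.

**Proposition 1.** *With probability $1-\delta$, the graph can be learned in polynomial time from $O(N^2\log(N/\delta))$ cascades.*

*Proof.* Consider $\mathbb P(u,v\in S,\ S\cap W=\emptyset)$ for $|W|\le d$ and $u,v\notin W$. If $uv\in E$, it is always at least $\mathbb P(S=\{u,v\})\ge pq^{2d}/N$. If $uv\notin E$, it vanishes for $W=\mathcal N_u$. By Hoeffding's inequality and a union bound, the sample means of the $I_{U,A}$ estimate all these probabilities within $pq^{2d}/(3N)$. ∎

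### 2.2 Lower bound

On a cycle with all weights $p$, a given arc of $j<N$ nodes equals $S$ with probability $jp^{j-1}(1-p)^2/N$. Write $L_D=\prod_{v\in D}L(Y_v)$. The density of a sample with respect to $\mathbb P_0$ is $f=\sum_D\mathbb P(S=D)L_D$.

Keeping only the singletons and applying Hoeffding's inequality gives
$$f\ge\frac{(1-p)^2}{N}\sum_vL(Y_v)\ge c_0:=\frac{(1-p)^2}{2}\tag{2}$$
outside an event $\mathcal B$ with $\mathbb P_0(\mathcal B)\le e^{-cN}$.

**Lemma 1.** *Let $f'$ be the density after two adjacent nodes of the cycle are exchanged. Then $\mathbb E_0(\sqrt f-\sqrt{f'})^2\le CN^{-\gamma}\log^4N$.*

*Proof.* Only arcs containing exactly one of the two nodes change. Each cycle has two such arcs of each length. Let $h$ be the sum of their terms in $f$ and $f'$, so that $|f-f'|\le h$.

Take $t=\gamma-1/\log N$. Convexity gives $\psi(t)\le-c/\log N$. By the triangle inequality in $L^t(\mathbb P_0)$,
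$$\|h\|_t\le\frac4{pN}\sum_{j\ge1}je^{j\psi(t)/t}\le\frac{C\log^2N}{N}.$$
We always have $(\sqrt f-\sqrt{f'})^2\le h$. Outside $\mathcal B$, this improves to $\min(h,h^2/c_0)\le h^t/c_0$. By Hölder's inequality, the expectation is at most
$$\|h\|_t^t/c_0+\|h\|_t\,\mathbb P_0(\mathcal B)^{1-1/t}\le CN^{-\gamma}\log^4N.\qquad∎$$

**Theorem 1.** *Learning every cycle of weight $p$ with probability $2/3$ requires $\Omega(N^\gamma/\log^4N)$ cascades. It requires $\Omega(N\log N)$ cascades even with perfect tests.*

*Proof.* The total variation distance between the laws of $M$ samples in Lemma 1 is at most $\big(M\,\mathbb E_0(\sqrt f-\sqrt{f'})^2\big)^{1/2}$. It must be at least $1/3$, which proves the first claim.

For the second, take $\lfloor\sqrt N\rfloor$ evenly spaced pairs of adjacent nodes, and order each pair by a fair coin. A cascade meets a given pair with probability $O(1/N)$, and two given pairs with probability at most $e^{-c\sqrt N}$. Let $M\le c'N\log N$ with $c'$ small. Then a given pair is missed by all cascades with some probability $z\ge N^{-1/4}$, and two given pairs with probability at most $(1+o(1))z^2$. By Chebyshev's inequality, some pair is missed with probability $1-o(1)$. Its coin remains fair given the data. ∎

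If all cascades have bounded size, the proof of Lemma 1 works with $t=2$ and gives $\Omega(N^2)$. This happens for a perfect matching, and for an even cycle with alternating one-way edges. So the improvement below needs some assumption on connectivity and on edge directions.

## 3 Bounded-degree graphs

To study a small set $U$, we guess a set $K$ of $k$ other nodes, called an *anchor*. We retain the samples in which $K$ has a prescribed, unusually large number of positives. If $K$ is connected and adjacent to $U$, these samples are enriched in cascades that really reach $U$. Our tests are one-sided for every anchor, so we can try all anchors without knowing which ones are good.

Throughout, $b=2(d^2+1)$, $r=db$, and $N\ge b+rk$.

### 3.1 Estimators

Fix integers $0\le a\le k$. Let $Z_K$ indicate that exactly $a$ nodes of $K$ are positive. Then $\mathbb E[Z_K\mid S]=w(|S\cap K|)$, where
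$$w(j)=\mathbb P\big(\mathrm{Bin}(j,1-\xi)+\mathrm{Bin}(k-j,\eta)=a\big)$$
and the two binomials are independent.

**Definition 1.** For $\rho\in(0,p)$, the pair $(k,a)$ is *$\rho$-admissible* if $w(k)>0$ and $w(j)\le\rho\,w(j+1)$ for $0\le j<k$.

Under this condition, infecting one more node of the anchor gains more than opening one more edge costs.

**Lemma 2.** *If $a=k$, then $w(j)=\frac{\eta}{1-\xi}w(j+1)$. If $\eta,\xi>0$ and $a\ge\alpha k$, then*
$$\frac{w(j)}{w(j+1)}\le\frac{\alpha}{L(1)}+\frac{1-\alpha}{L(0)}.$$

*Proof.* The first claim is immediate. For the second, suppose $j+1$ nodes of $K$ are infected, and let $v$ be one of them. The ratio equals $\mathbb E[1/L(Y_v)\mid Z_K=1]$. Since $L(1)>L(0)$, exchanging two test results shows that, given $Z_K=1$, no node of $K$ is more likely to be positive than $v$. So $v$ is positive with conditional probability at least $a/k\ge\alpha$. ∎

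From now on $(k,a)$ is $\rho$-admissible. Put $\bar w(j)=w(j)-w(0)$. Then
$$0\le\bar w(j)\le\rho\,\bar w(j+1),\qquad\bar w(k)\ge(1-p)w(k).\tag{3}$$

**Definition 2.** Let $\theta=p^kw(k)/N$. For $A\subseteq U$ with $|U|\le b$ and $U\cap K=\emptyset$, let
$$\mu_K(U,A)=\mathbb E\big[\bar w(|S\cap K|)\,\mathbf 1\{S\cap U=A\}\big],\qquad m_K(U,A)=\frac{\mu_K(U,A)}{\mu_K+\theta},$$
where $\mu_K=\mu_K(\emptyset,\emptyset)$.

Note that $m_K\in[0,1]$. The sample mean of $(Z_K-w(0))I_{U,A}$ is an unbiased estimator of $\mu_K(U,A)$. Substituting these means into the definition of $m_K$ gives an estimator $\hat m_K$.

### 3.2 Gates

The total mass $\mu_K$ includes large outbreaks, and enters the variance of every estimator that uses $K$. The next lemma finds an anchor for which a substantial part of this mass touches $U$ in a single node.

**Lemma 3.** *Let $\kappa=ck^{-3r-1}$, for a small enough $c$ depending only on $d,p,q$. For every nonempty $U$ with $|U|\le b$, there are an anchor $K$ disjoint from $U$ and a node $x\in U$ with a neighbor outside $U$, such that*
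$$m_K(U,\{x\})\ge\kappa\qquad\text{and}\qquad\mu_K(U,\{x\})\ge(1-p)q^r\theta.$$

We call $(x,K)$ a *gate* of $U$. The anchor is placed on the side from which cascades most often approach $U$. The proof is in Appendix A.

### 3.3 Graph structure

Our first test rejects pairs that are far apart. Let $c_1=pq^{d^2}$. For $|W|\le d$ and distinct $u,v\notin W$, define
$$\Gamma_K(u,v,W)=c_1\,m_K(W\cup\{u\},\{u\})-m_K(W\cup\{u,v\},\{u,v\}).$$

**Lemma 4.** *If $uv\in E$, then $\Gamma_K(u,v,W)\le0$ for all $K$ and $W$.*

*Proof.* Let $D$ be the cluster of $u$ in $G-W$, and let $g=|D|\,\bar w(|D\cap K|)$. By (1), $N\mu_K(W\cup\{u\},\{u\})\le\mathbb Eg$. All edges at $W$ are closed with probability at least $q^{d^2}$, independently of the edges of $G-W$. Since $g$ is increasing in the open edges,
$$N\mu_K(W\cup\{u,v\},\{u,v\})\ge q^{d^2}\,\mathbb E[g;\,uv\text{ open}]\ge c_1\mathbb Eg.\qquad∎$$

Our second test decides the remaining pairs, including those with a common neighbor. Let $U\supseteq\{u,v\}\cup\mathcal N_u\cup\mathcal N_v$ and $x\in U\setminus\{u,v\}$. For $\sigma\subseteq\{u,v\}$, abbreviate $m_\sigma=m_K(U,\{x\}\cup\sigma)$, and define
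$$\Delta_K(u,v,x,U)=m_\emptyset m_{uv}-m_um_v.$$

**Lemma 5.** *Let $c_2=p^3q^{2d}/2$. There is $k_0=k_0(d,p,q,\rho)$ such that:*

1. *If $uv\notin E$, then $\Delta_K\le0$ for all $x$ and $K$.*
2. *If $uv,xu\in E$, $(x,K)$ is a gate of $U$, and $k\ge k_0$, then $\Delta_K\ge c_2\kappa^2$.*

*Proof.* The event $S\cap U=\{x\}\cup\sigma$ means that $S=D\cup\sigma$ with $D\cap U=\{x\}$. The only possible neighbor of $u$ or $v$ in $D$ is $x$. Hence
$$\mathbb P(D\cup\sigma\text{ is a cluster})=\lambda_\sigma\,\mathbb P(D\text{ is a cluster}),$$
with factors that do not depend on $D$. Put $o_u=p_{xu}/(1-p_{xu})$ and $Q_u=\prod_{z\notin\{x,u,v\}}(1-p_{uz})$, and define $o_v,Q_v$ likewise. The factors are $\lambda_\emptyset=1$ and
$$\lambda_u=Q_uo_u(1-p_{uv}),\quad\lambda_v=Q_vo_v(1-p_{uv}),\quad\lambda_{uv}=Q_uQ_v\big(o_uo_v+p_{uv}(o_u+o_v)\big).$$
Thus $\lambda_u\lambda_v\le(1-p_{uv})^2\lambda_{uv}$, with equality if $p_{uv}=0$.

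If $m_\emptyset=0$, all four terms vanish. Otherwise, let $\tau$ be the mean of $1/|S|$ under the law of $S$ reweighted by $\bar w(|S\cap K|)\mathbf 1\{S\cap U=\{x\}\}$. By (1), $m_\sigma=\lambda_\sigma m_\emptyset(1+|\sigma|\tau)$, so
$$\Delta_K=m_\emptyset^2\big[\lambda_{uv}(1+2\tau)-\lambda_u\lambda_v(1+\tau)^2\big].$$
For a non-edge this equals $-m_\emptyset^2\lambda_{uv}\tau^2\le0$.

In the second case, $\lambda_{uv}\ge p^2q^{2d}$ and $\Delta_K\ge m_\emptyset^2\lambda_{uv}(p-\tau^2)$. It remains to show $\tau\le p/2$. Let $\ell=\lceil4/p\rceil$ and $k\ge\ell$. By (1) and (3),
$$\mathbb E\big[\bar w(|S\cap K|);\ x\in S,\ |S|\le\ell\big]\le\frac\ell N\rho^{k-\ell}w(k)=\ell\rho^{-\ell}(\rho/p)^k\theta.$$
The second bound of Lemma 3 therefore gives $\tau\le1/\ell+C(\rho/p)^k$, which is at most $p/2$ for large $k$. ∎

**Algorithm 1.** Hats denote the use of $\hat m_K$ in place of $m_K$. Each test ranges over all anchors disjoint from the nodes it involves.

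1. Start with the complete graph $H$ on $V$. Delete the pair $uv$ if $\hat\Gamma_K(u,v,W)>c_1^2\kappa/2$ for some $K$, some $W$, and either ordering of $u,v$.
2. For each remaining pair $uv$, let $U$ consist of $u$, $v$ and their neighbors in $H$ (abort if $|U|>b$). Output $uv$ if $\hat\Delta_K(u,v,x,U)>c_2\kappa^2/2$ for some $K$ and some $x\in U\setminus\{u,v\}$.

**Lemma 6.** *If $k\ge k_0$ and all $|\hat m_K-m_K|\le c\kappa^2$, for a small enough $c=c(d,p,q)$, then Algorithm 1 outputs $E$.*

*Proof.* At this accuracy, the error in each statistic is smaller than its threshold. By Lemma 4, $H$ contains $E$.

Suppose $u$ and $v$ are at distance at least $3$. Take a gate $(x,K)$ of $\{u,v\}\cup\mathcal N_u\cup\mathcal N_v$. Since $x$ has a neighbor outside this set, $x\ne u,v$, and we may assume $x\in\mathcal N_u$. With $W=\mathcal N_v$, we have $m_K(W\cup\{x\},\{x\})\ge\kappa$. Lemma 4 for the edge $xu$ then gives $m_K(W\cup\{u\},\{u\})\ge c_1\kappa$. No cascade contains $u$ and $v$ while avoiding $W$. So $\Gamma_K(u,v,W)\ge c_1^2\kappa$, and $uv$ is deleted. Consequently $|U|\le b$ in step 2.

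By Lemma 5, step 2 outputs no non-edge. Now let $uv\in E$, and take a gate $(x,K)$ of its set $U$. Again $x\ne u,v$, so we may assume $xu\in H$. If $xu\notin E$, then $\Gamma_K(x,u,\mathcal N_u)\ge c_1\kappa$, and step 1 would have deleted $xu$. Hence $xu\in E$, and Lemma 5 shows that $uv$ is output. ∎

### 3.4 Sample complexity

**Proposition 2.** *For $k\ge k_0$, Algorithm 1 runs in time $MN^{k+O(1)}$, and succeeds with probability $1-\delta$ if*
$$M\ge Ck^C\log(N/\delta)\left(\frac1\theta+\frac{w(0)}{\theta^2}\right).$$
*Here $C$ depends only on $d,p,q$ and a lower bound on $1-\eta-\xi$.*

*Proof.* The variable $(Z_K-w(0))I_{U,A}$ is bounded by a constant. Since $\mathbb EZ_K=\mu_K+w(0)$, its second moment is at most $C(\mu_K+w(0))$. There are $N^{k+O(1)}$ such variables. With $\Lambda=k\log(N/\delta)$, Bernstein's inequality and a union bound show that, with probability $1-\delta$, all their sample means have error at most
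$$C\sqrt{(\mu_K+w(0))\Lambda/M}+C\Lambda/M.\tag{4}$$
For the stated $M$, this is at most $(c\kappa^2/4)(\mu_K+\theta)$. Hence $|\hat m_K-m_K|\le c\kappa^2$, and Lemma 6 applies. ∎

It remains to choose $k$ and $a$.

**Lemma 7.** *Suppose $\gamma<2$ and fix $t\in[\gamma,2]$. Let $\alpha=\eta L(1)^t/\mathbb E_0L^t$ and $a=\lceil\alpha k\rceil$. Then $(k,a)$ is $p^\gamma$-admissible, and for some $R=\Theta(e^{k\psi'(t)})$,*
$$\frac1\theta+\frac{w(0)}{\theta^2}\le C\sqrt k\,e^{-k\psi(t)}\big(NR^{t-1}+N^2R^{t-2}\big).$$

*Proof.* Apply Lemma 2, using its first part when $\xi=0$, in which case $\alpha=1$. It gives $w(j)/w(j+1)\le\mathbb E_0L^{t-1}/\mathbb E_0L^t$. The numerator is at most $1$ by Jensen's inequality. The denominator is at least $p^{-t}$ because $\psi(t)\ge0$. This proves admissibility.

Let $R=p^kw(k)/w(0)=p^kL(1)^aL(0)^{k-a}$, with $0^0=1$. Then $\log R=k\psi'(t)+O(1)$. By Stirling's formula,
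$$w(0)R^t=e^{k\psi(t)}\,\mathbb P(\mathrm{Bin}(k,\alpha)=a)\ge c\,e^{k\psi(t)}/\sqrt k.$$
Substituting $\theta=w(0)R/N$ gives the claim. ∎

**Theorem 2.** *With probability $1-\delta$, every connected undirected graph of maximum degree at most $d$ can be learned from*
$$M=O\big(N^\gamma(\log N)^C\log(N/\delta)\big)$$
*cascades, in time $MN^{O(\log N)}$. By Theorem 1, the exponent $\gamma$ is optimal.*

*Proof.* If $\gamma=2$, use Proposition 1. Otherwise $\psi(\gamma)=0$, and $\psi'(\gamma)>0$ by convexity. Apply Lemma 7 with $t=\gamma$ and $k=\lceil\log N/\psi'(\gamma)\rceil$. Then $R=\Theta(N)$, the bound in the lemma is $C\sqrt k\,N^\gamma$, and Proposition 2 concludes. ∎

When $\eta$ is polynomially small, anchors of constant size suffice.

**Theorem 3.** *Fix $\beta>0$ and $\xi<1$, and let $0\le\eta\le N^{-\beta}$. With probability $1-\delta$, every connected undirected graph of maximum degree at most $d$ can be learned in polynomial time from $O(N\log(N/\delta))$ cascades.*

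*Proof.* Take $\rho=p/2$ and $a=k=\max(k_0,\lceil1/\beta\rceil)$. By Lemma 2, this pair is admissible for large $N$. We have $\theta=\Theta(1/N)$ and $w(0)=\eta^k\le1/N$, so Proposition 2 applies. ∎

For constant $\delta$, this matches the lower bound of Theorem 1 for perfect tests.

## 4 Running time

Theorem 2 uses quasi-polynomial time. We show that this is necessary in the statistical query model of [6].

In that model, an algorithm submits functions $h:\{0,1\}^V\to[0,1]$ to an oracle $\mathrm{VSTAT}(M)$, which stands in for $M$ samples. The oracle returns $\nu=\mathbb Eh(Y)$ up to an arbitrary error of at most $\max\{1/M,\sqrt{\nu(1-\nu)/M}\}$.

**Proposition 3.** *Suppose $\gamma<2$, fix $\varepsilon\in(0,1)$, and let $M=N^{2-\varepsilon+o(1)}$. Learning every cycle of weight $p$ with probability $2/3$ requires $N^{(1-o(1))\varepsilon\log N/\psi(2)}$ queries to $\mathrm{VSTAT}(M)$.*

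The proof is in Appendix B. Shorter anchors give a matching algorithm.

**Theorem 4.** *Suppose $\gamma<2$ and fix $0<\varepsilon\le\psi(2)/\psi'(2)$. Let $M=N^{2-\varepsilon}(\log N)^C$ with $C$ large enough. The optimal number of queries to $\mathrm{VSTAT}(M)$ for learning connected undirected graphs of maximum degree at most $d$ is*
$$N^{(1+o(1))\,\varepsilon\log N/\psi(2)}.$$
*Algorithm 1 also succeeds with probability $1-1/N$ within this running time, given $M$ cascades. When $\xi=0$, the range of $\varepsilon$ is all of $(0,2-\gamma]$.*

*Proof.* Apply Lemma 7 with $t=2$ and $k=\lceil\varepsilon\log N/\psi(2)\rceil$. Then $R=O(N)$, and the bound in the lemma is $C\sqrt k\,N^{2-\varepsilon}$. Proposition 2 gives the claim about cascades.

Each $\mu_K(U,A)$ is a linear combination, with bounded coefficients, of the $O(1)$ quantities $\mathbb P(Z_K=1,Y_U=y)$ and $w(0)\mathbb P(Y_U=y)$. The oracle therefore supplies it with error at most (4), so the algorithm needs $N^{k+O(1)}$ queries.

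Convexity gives $\psi(2)/\psi'(2)\le2-\gamma<1$, so Proposition 3 gives the lower bound. When $\xi=0$, $\psi$ is affine and $\psi(2)/\psi'(2)=2-\gamma$. ∎

## 5 Discussion and future work

We determined the cost of imperfect tests for connected undirected graphs of bounded degree. The cycle is a hardest such graph up to logarithmic factors, whether or not the others admit giant outbreaks.

Our subquadratic algorithm uses symmetric weights through (1). One-way edges can force $N^2$ samples, and we do not know the exponent for bidirectional edges with unequal weights. We also learn only the structure, and it remains open whether the weights can be learned with the same exponent.

The power of $\log N$ in Theorem 2 grows with $d$ and is surely not optimal. Finally, when $\xi>0$, the leading constant in the query exponent is open for $\psi(2)/\psi'(2)<\varepsilon\le2-\gamma$.

## Appendix A. Existence of gates

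We prove Lemma 3. Constants here depend only on $d,p,q$.

**Choice of the gate.** Let $\partial U$ be the set of nodes outside $U$ with a neighbor in $U$, so $|\partial U|\le r$. Every component of $G-U$ meets $\partial U$. Since $N\ge b+rk$, some component has at least $k$ nodes.

Let $\chi(y)$ be the expected size of the cluster of $y$ in $G-U$. Among the nodes of $\partial U$ in components of size at least $k$, choose $y^*$ maximizing $\chi$. Then $\chi(y)\le k\chi(y^*)$ for all $y\in\partial U$. Let $x\in U$ be a neighbor of $y^*$, and let $K$ be a connected set of $k$ nodes of $G-U$ containing $y^*$.

Let $G'=G-(U\setminus\{x\})$. Write $\mathcal C(A)$ for the union of the clusters of $G'$ that meet $A$. Set
$$D=\mathcal C(\{x\}),\qquad J=\mathbb E\big[|D|\,\bar w(|D\cap K|)\big].$$
Closing the at most $r$ edges at $U\setminus\{x\}$ makes $D$ a cluster of $G$. Opening a spanning tree of $K\cup\{x\}$ puts $K$ inside $D$. These observations give
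$$N\mu_K(U,\{x\})\ge q^rJ,\qquad J\ge p^k\bar w(k)\ge(1-p)N\theta.\tag{5}$$
This proves the second bound of the lemma. For the first, it now suffices to show $N\mu_K\le Ck^{3r+1}J$.

Put $X=b+\mathbb E|\mathcal C(\partial U)|$. We have $X\le b+1+rk\chi(y^*)$ and $\mathbb E|D|\ge p\chi(y^*)$, so $X\le Ck\,\mathbb E|D|$. Define
$$g(T)=(X+|T|)\,\bar w(|T\cap K|),\qquad F(A)=\mathbb E\,g(\mathcal C(A)).$$
By Harris's inequality [8], increasing functions of independent edges are nonnegatively correlated. So $\mathbb E|D|\cdot\mathbb E\bar w(|D\cap K|)\le J$, and
$$F(\{x\})\le CkJ.\tag{6}$$

**Cutting cascades into few pieces.** By (1),
$$N\mu_K=\mathbb E\sum_T|T|\,\bar w(|T\cap K|),$$
where $T$ ranges over the clusters of $G$. Those disjoint from $U$ are clusters of $G'$. Since $\bar w(0)=0$, they contribute at most $\sum_{z\in K}F(\{z\})$.

The other clusters are disjoint subsets of $U\cup\mathcal C(\partial U)$. Split $\mathcal C(\partial U)=T_1\cup T_2$, where $T_1$ consists of its $G'$-clusters that meet $K$, and $T_2$ of the rest. The contribution of these other clusters is at most
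$$\mathbb E\big[(b+|T_1|+|T_2|)\,\bar w(|T_1\cap K|)\big].$$
Reveal $\mathcal C(K)$ and the edges of $G'$ that touch it. This determines $T_1$, and leaves independent percolation on the subgraph $G'-\mathcal C(K)$. So the conditional mean of $|T_2|$ is at most $\mathbb E|\mathcal C(\partial U)|$, and the contribution is at most $\mathbb Eg(T_1)$.

The set $T_1$ equals $\mathcal C(A)$ for some $A\subseteq K$ with $|A|\le r$. As $F$ is increasing,
$$N\mu_K\le2\sum_{A\subseteq K,\ |A|\le r}F(A\cup\{x\}).\tag{7}$$

**Joining the pieces.** Let $A\subseteq K$ be nonempty and let $B=A\cup\{x\}$. We claim that
$$F(B)\le\left(1+\frac{(k+1)^2}{p}\right)\sum_{z\in A}F(B\setminus\{z\}).\tag{8}$$
Write $\Phi=g(\mathcal C(B))$, and let $\mathcal G$ be the event that $D$ meets $A$. On $\mathcal G$, we have $\mathcal C(B)=\mathcal C(B\setminus\{z\})$ for some $z\in A$. Therefore $\mathbb E[\Phi;\mathcal G]\le\sum_zF(B\setminus\{z\})$.

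Fix a spanning tree of $K\cup\{x\}$. If $\mathcal G$ fails, walk along this tree from $x$ towards a node of $A$. Stop at the first node of $\mathcal C(A)$, and keep the part of the walk from its last visit to $D$. This is a tree path $P$ from $D$ to $\mathcal C(A)$ whose interior lies in $K\setminus\mathcal C(B)$.

For a fixed tree path $P$ with $\ell$ interior nodes, let $\mathcal G_P$ be the event that $\mathcal G$ fails and $P$ has these properties. Let $\omega^P$ be the edge configuration $\omega$ with all edges of $P$ opened. If $\omega\in\mathcal G_P$, then $\omega^P\in\mathcal G$, and opening $P$ adds at least $\ell$ nodes of $K$ to $\mathcal C(B)$. By (3), $\Phi(\omega)\le p^\ell\Phi(\omega^P)$. The path is open with probability at least $p^{\ell+1}$, so
$$\mathbb E[\Phi;\mathcal G_P]\le p^\ell\,\mathbb E[\Phi\mathbf 1_{\mathcal G}\mid P\text{ open}]\le p^{-1}\,\mathbb E[\Phi;\mathcal G].$$
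Summing over the at most $(k+1)^2$ tree paths proves (8).

The sum in (7) has at most $(k+1)^r$ terms. Applying (8) at most $r$ times to each, and then (6), gives $N\mu_K\le Ck^{3r+1}J$. Together with (5), this yields $m_K(U,\{x\})\ge ck^{-3r-1}$. ∎

## Appendix B. Statistical query lower bound

We prove Proposition 3. Let $\pi$ be a uniform labeling of the cycle, and let $\mathbb P_\pi$ be the resulting law. Set
$$s=\left\lfloor\frac1{\psi(2)}\log\frac{N^2}{M\log^{11}N}\right\rfloor=(1+o(1))\frac{\varepsilon\log N}{\psi(2)}.$$
Choose $n=\Theta(\log N)$ with $n>s$ and $\mathbb P_\pi(|S|>n)\le N^{-3}$. Call an arc *short* if it has at most $n$ nodes.

**Correlations.** Let $\zeta_v=L(Y_v)-1$. The products $\zeta_A=\prod_{v\in A}\zeta_v$ are orthogonal under $\mathbb P_0$, and $L_D=\sum_{A\subseteq D}\zeta_A$. Write
$$\sum_{D\text{ short}}\mathbb P_\pi(S=D)L_D=g_0+e_\pi,$$
where $g_0$ collects the terms with $|A|\le1$. By rotational symmetry, $g_0$ does not depend on $\pi$. Orthogonality gives
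$$\mathbb E_0[e_\pi e_{\pi'}]\le\sum_{|D\cap D'|\ge2}\mathbb P_\pi(S=D)\,\mathbb P_{\pi'}(S=D')\,(\mathbb E_0L^2)^{|D\cap D'|},\tag{9}$$
where $D$ and $D'$ range over the short arcs of $\pi$ and $\pi'$. The sum is always at most $(\mathbb E_0L^2)^n=N^{O(1)}$. Each term is at most $(n/(pN))^2e^{\psi(2)|D\cap D'|}$.

Call two nodes *close* if they lie in a common short arc, and let $m=\lceil\log^3N\rceil$. Say that $(\pi,\pi')$ is *typical* if:

1. at most $4nm$ pairs of nodes are close in both labelings;
2. no short arc of $\pi$ shares more than $s$ nodes with a short arc of $\pi'$.

A close pair lies in at most $n^2$ short arcs. So for typical labelings (9) has at most $4n^5m$ terms, and
$$\mathbb E_0[e_\pi e_{\pi'}]\le C(\log N)^{10}e^{s\psi(2)}/N^2=o(1/M).$$

Fix $\pi$ and draw $\pi'$ uniformly. If condition 1 fails, a greedy choice gives $m$ disjoint pairs that are close in both labelings. This has probability at most
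$$\binom{Nn}{m}\left(\frac{2n}{N-2m}\right)^m\le\left(\frac{4en^2}{m}\right)^m\le e^{-m}.$$
At most $N2^n$ sets of size $s+1$ lie in a short arc of $\pi$. Each lies in a short arc of $\pi'$ with probability at most $N(n/N)^{s+1}$, which bounds the failure of condition 2. Altogether, $(\pi,\pi')$ is atypical with probability at most $\delta_0=N^{-(1-o(1))s}$.

**One query.** Fix a query $h$ and let $\sigma^2=\mathrm{Var}_0h$. Let $\Pi$ be the set of labelings with $\mathbb E_0[he_\pi]>\frac\sigma2\sqrt{c_0/M}$, and suppose it is nonempty. Each $e_\pi$ has mean zero, so the Cauchy–Schwarz inequality gives
$$\frac{c_0}{4M}\le\mathbb E_0\Big(\frac1{|\Pi|}\sum_{\pi\in\Pi}e_\pi\Big)^2\le o(1/M)+\frac{N^{O(1)}\delta_0}{\mathbb P(\pi\in\Pi)}.$$
Hence $\mathbb P(\pi\in\Pi)\le N^{O(1)}\delta_0$. The same bound holds with $-e_\pi$ in place of $e_\pi$.

For any labeling outside these two sets, put $\nu=\mathbb E_\pi h$. By (2),
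$$c_0\sigma^2\le c_0\,\mathbb E_0(h-\nu)^2\le\mathbb E_\pi(h-\nu)^2+e^{-cN}\le\nu(1-\nu)+e^{-cN}.$$
It follows that
$$|\nu-\mathbb E_0[hg_0]|\le N^{-3}+\frac\sigma2\sqrt{\frac{c_0}{M}}\le\frac1{2M}+\frac12\sqrt{\frac{\nu(1-\nu)}M}.$$
So $\mathbb E_0[hg_0]$ is a legal answer for all but a fraction $N^{O(1)}\delta_0$ of the labelings.

**Many queries.** Let the oracle give this answer whenever it is legal. Fix the coins of an algorithm that makes at most $Q$ queries. The answers $\mathbb E_0[hg_0]$ determine one sequence of queries and one output, independently of $\pi$. The algorithm therefore succeeds on a random cycle with probability at most $QN^{O(1)}\delta_0+2/(N-1)!$. Averaging over the coins, success probability $2/3$ forces $Q\ge N^{(1-o(1))s}$. ∎
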